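# Maximal height of Gaussian matrix processes: order of the large $N$ phase transition and its upper critical dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N\times N$ real symmetric or Hermitian matrices built from independent copies of a bounded centered Gaussian process, whose index set is compact in the canonical metric. We study the maximum of the largest eigenvalue over this set. For the Hermitian Brownian bridge this is the maximal height of $N$ vicious walkers, whose left tail exhibits a third-order phase transition. For every such process we prove that the maximum lies at least $\delta$ below its limiting value with probability $\exp[-N^2\phi(\delta)+o(N^2)]$, for fixed small $\delta$. We bound $\phi(\delta)$ from both sides, up to constants, by $\delta^2$ times a regularized Riesz capacity of exponent four of sets where the variance is nearly maximal. This gives necessary and sufficient conditions for a transition of third order and of second order, with the exact amplitude in the second case. For constant variance and a regular index set of dimension $D$, the order is $3-D/4$ if $D<4$ and $2$ if $D>4$, with a logarithmic correction at $D=4$. Applications include fractional vicious walkers and the numerical radius of a complex Ginibre matrix, for which the order is $11/4$.

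## 1 Introduction

Non-intersecting Brownian paths, or vicious walkers [1], are among the few strongly correlated systems whose extreme statistics can be computed. Schehr, Majumdar, Comtet and Forrester [2], following Ref. [3], analyzed the probability that $N$ non-intersecting excursions stay below the level $x\sqrt{2N}$. For $x<1$ they found that it decays as $\exp[-N^2\phi_-(x)]$, where
$$\phi_-(x)\sim \tfrac{16}{3}(1-x)^3,\qquad x\to1^- .\tag{1}$$
This cubic law is the Douglas–Kazakov transition of two-dimensional Yang–Mills theory [4]. It matches the left tail of the Tracy–Widom distribution [5], which governs the typical fluctuations of the height, with or without a wall at the origin [6, 7].

The exponent $3$ also appears for the largest eigenvalue of a single Gaussian matrix [8] and for many Coulomb gases pushed by a wall [9, 10]; see Ref. [11] for recent work on these left tails. It is therefore natural to ask how universal it is, and what determines it. The derivation of Eq. (1) gives little indication. The maximal height involves a continuum of correlated matrices, one for each time, and these reduce to a single Coulomb gas only because the walkers are free fermions.

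Here we answer the question for the eigenvalues of a Gaussian matrix process with an arbitrary covariance in time. The process need not be Markovian, and time need not be one-dimensional. The order of the transition is decided by a capacity of the index set, measured in the canonical metric of the process.

A scaling argument suggests the result. On the spectral scale $\delta$, the edges of two Gaussian matrices decorrelate when their canonical distance exceeds $\delta^{1/4}$. An index set of dimension $D$ contains $\delta^{-D/4}$ cells of this size, and lowering the edge in one cell costs $N^2\delta^3$. Alternatively, one may contract all the matrices together, at a cost $N^2\delta^2$. The two costs cross at $D=4$. For Brownian walkers the wall is felt during a time $\delta^{1/2}$, which is a single cell. They lie on the boundary of the third-order class: in the fractional family studied below, every smaller Hurst exponent gives a lower order.

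The closest earlier results concern other regimes. Eigenvalues of fractional matrix processes were studied in Refs. [12, 13]. Bao and Cipolloni [14] found the typical value of the numerical radius of an i.i.d. matrix, using the above decorrelation scale at $\delta\approx N^{-2/3}$. For the largest eigenvalue of a polynomial in Gaussian matrices, see Ref. [15]. Capacities are familiar from hard-wall problems for scalar Gaussian fields [16, 17]. We know of no earlier determination of the order of the transition for a general Gaussian matrix process.

Our proof borrows two ideas. The use of Ehrhard's inequality to bound a lower tail by a variance comes from Paouris and Valettas [18]. The use of an adapted drift of a matrix Brownian motion to bound a probability from below comes from Biane, Capitaine and Guionnet [19]. The new step is an explicit drift, together with an operator inequality at the spectral edge, which makes both bounds lead to the same problem of potential theory.

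Section 2 describes the models and states the results. Section 3 derives two bounds on the rate function. Section 4 deduces the general theorems, and Section 5 treats three models. We conclude in Section 6. The existence of the rate function is proved in Appendix A.

## 2 Models and main results

Let $X_1,X_2,\dots$ be independent $N\times N$ matrices with density proportional to $\exp(-\frac{\beta N}{4}\mathrm{Tr}X^2)$, real symmetric for $\beta=1$ and Hermitian for $\beta=2$. Their spectrum fills $[-2,2]$ for large $N$. Let $\mathcal V$ be a separable real Hilbert space with orthonormal basis $(e_i)$. For a set $T\subset\mathcal V$, define
$$X(v)=\sum_i\langle v,e_i\rangle X_i,\qquad M_N=\sup_{v\in T}\lambda_{\max}(X(v)).\tag{2}$$
Suprema of random processes are taken over a countable dense subset. We write $\chi(v)$ for the scalar Gaussian process with covariance $\langle u,v\rangle$.

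**Standing assumption.** The set $T$ is compact, $\max_T|v|=1$, and $\mathbb E\sup_T|\chi|<\infty$.

Every continuous centered Gaussian process on a compact metric space, with maximal variance one, has this form. Then $|v|^2$ is its variance and $|u-v|$ is its canonical metric. Constants $c,C>0$ may depend on $T$. The symbol $\asymp$ denotes two-sided bounds with such constants, and $\sim$ means that the ratio tends to one.

**Proposition 1.** *As $N\to\infty$, $M_N\to2$ in probability. For every $\delta<2$ the limit*
$$\phi(\delta)=-\lim_{N\to\infty}\frac1{N^2}\ln\mathbb P(M_N\le 2-\delta)\tag{3}$$
*exists. The function $\phi$ is finite, convex and nondecreasing, and it vanishes for $\delta\le0$. For $L>2$,*
$$-\lim_{N\to\infty}\frac1N\ln\mathbb P(M_N>L)=\frac\beta2\int_2^L\sqrt{x^2-4}\,dx.\tag{4}$$

The right tail therefore does not depend on $T$. For the left tail, we say that the transition has *order* $\alpha$ if $\phi(\delta)\asymp\delta^\alpha$ as $\delta\downarrow0$. The limit $N\to\infty$ is always taken first.

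The part of $T$ where the unconstrained spectrum reaches the wall is
$$T_\delta=\{v\in T:\ 2|v|\ge2-\delta\}.$$
For a compact set $S$, let $\mathcal P(S)$ be the set of probability measures on $S$, and define
$$\frac1{\mathrm{Cap}_\delta(S)}=\min_{\mu\in\mathcal P(S)}\iint\frac{\mu(du)\,\mu(dv)}{(\sqrt\delta+|u-v|^2)^2}.\tag{5}$$
Our main result is the following.

**Theorem 2.** *Under the standing assumption, for all sufficiently small $\delta>0$,*
$$c\,\delta^2\,\mathrm{Cap}_\delta(T_{\delta/2})\ \le\ \phi(\delta)\ \le\ C\,\delta^2\,\mathrm{Cap}_\delta(T_{2\delta}).\tag{6}$$
*In particular, $c\delta^3\le\phi(\delta)\le C\delta^2$.*

Both extreme cases can be characterized. Put
$$\mathcal W=\min_{\mu\in\mathcal P(T_0)}\iint\frac{\langle u,v\rangle}{(1-\langle u,v\rangle)^2}\,\mu(du)\mu(dv)\in(0,\infty].\tag{7}$$
On $T_0$ this kernel equals $4|u-v|^{-4}-2|u-v|^{-2}$.

**Theorem 3.** *(i) The transition is of third order if and only if there is $K$ such that, for all small $\delta$, the set $T_\delta$ is covered by $K$ balls of radius $K\delta^{1/4}$.*

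*(ii) One has*
$$\lim_{\delta\downarrow0}\frac{\phi(\delta)}{\delta^2}=\frac{\beta}{4\mathcal W}.\tag{8}$$
*Hence the transition is of second order if and only if some $\mu\in\mathcal P(T_0)$ satisfies $\iint|u-v|^{-4}d\mu\,d\mu<\infty$.*

We illustrate these theorems with three models.

**Model A: fractional vicious walkers.** Fix $0<H\le1$. Take unit vectors $e(s)$, $s\in\mathbb R$, with $\langle e(s),e(s')\rangle=\exp(-|s-s'|^{2H})$, and let
$$T=\{e(s)/\cosh s:\ s\in\mathbb R\}\cup\{0\}.$$
For $H=1/2$, the substitution $s=\frac12\ln\frac t{1-t}$ gives a Brownian bridge. If also $\beta=2$, then $\frac12\sqrt N M_N$ is the maximal height of $N$ non-intersecting Brownian bridges [7]. Other values of $H$ change the roughness and keep the variance profile. For $H<1/4$ we obtain
$$\phi(\delta)\sim\frac{\beta\sqrt\pi\,(4H)^{2H}}{2\,\Gamma(\frac12-2H)\,\Gamma(3+2H)}\ \delta^{2+2H}.\tag{9}$$

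**Model B: matrix fields of constant variance.** Here $T=\{v(t):t\in[0,1]^d\}$, where $|v(t)|=1$ and $|v(t)-v(t')|\asymp|t-t'|^H$ for some $0<H\le 1$. Stationary Dyson Brownian motion is an example with $d=1$ and $H=1/2$.

**Model C: the joint numerical radius.** Here $T$ is the unit sphere of $\mathbb R^d$, with $d\ge2$, so that $M_N=\max_{|v|=1}\|v_1X_1+\dots+v_dX_d\|$. For $d=\beta=2$, $M_N/\sqrt2$ is the numerical radius of the complex Ginibre matrix $(X_1+iX_2)/\sqrt2$. We obtain
$$\phi(\delta)\sim\frac{\beta\,\delta^2}{3\ln(1/\delta)}\quad(d=5),\qquad \phi(\delta)\sim\frac{\beta(d-3)(d-5)}{8(d-2)}\,\delta^2\quad(d\ge6).\tag{10}$$

| Model | Dimension $D$ | $D<4$ | $D=4$ | $D>4$ |
|---|---|---|---|---|
| A | $1/H$ | $\delta^{\min(3,\ 7/2-D/4)}$ | $\delta^{5/2}/\ln(1/\delta)$ | $\delta^{2+2H}$ |
| B | $d/H$ | $\delta^{3-D/4}$ | $\delta^2/\ln(1/\delta)$ | $\delta^2$ |
| C | $d-1$ | $\delta^{3-D/4}$ | $\delta^2/\ln(1/\delta)$ | $\delta^2$ |

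*Table 1. The behavior of $\phi(\delta)$ as $\delta\downarrow0$, up to constant factors.*

Call a set $S$ *regular of dimension $D>0$ and size $R$* if some $m\in\mathcal P(S)$ satisfies
$$m\{v:|v-u|\le z\}\asymp\min(1,z/R)^D\qquad(u\in S,\ z>0).\tag{11}$$

**Theorem 4.** *Table 1 and Eqs. (9) and (10) hold. More generally, the row of model B holds whenever $T$ consists of unit vectors and is regular of dimension $D$.*

## 3 Derivation of the bounds on the rate function

We write $L=2-\delta$, $\mathrm{tr}=N^{-1}\mathrm{Tr}$, $\hat v=v/|v|$ and $\rho=\rho(u,v)=\langle\hat u,\hat v\rangle$. We also set
$$\kappa(z)=\frac z{(1-z)^2}=\sum_{n\ge1}nz^n,\qquad h_\delta(v)=2|v|-2+\delta .$$
Thus $h_\delta(v)$ is the amount by which the edge of $X(v)$ must be lowered.

Introduce a cutoff $0<\epsilon\le1$, and put $r=e^{-\sqrt\epsilon}$. The energy of a finite positive measure $\mu$ on $T$ is
$$\mathcal E_\epsilon(\mu)=\iint|u||v|\,\kappa(r\rho)\,d\mu\,d\mu=\sum_{n\ge1}nr^n\mathcal E^{(n)}(\mu),\qquad \mathcal E^{(n)}(\mu)=\Big\|\int|v|\,\hat v^{\otimes n}d\mu\Big\|^2.\tag{12}$$
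The kernel, extended by zero when $u$ or $v$ vanishes, is continuous and positive semidefinite. Define
$$I_\epsilon(\delta)=\sup_{\mu\ge0}\Big\{\int h_\delta\,d\mu-\frac12\mathcal E_\epsilon(\mu)\Big\}=\sup_{\mu\in\mathcal P(T),\ \int h_\delta d\mu>0}\frac{(\int h_\delta\,d\mu)^2}{2\,\mathcal E_\epsilon(\mu)},\tag{13}$$
with value zero for $\delta\le0$. The second form follows by optimizing over the total mass.

**Proposition 5.** *Let $0<\delta\le1$ and $0<\epsilon\le1$. For every integer $p\ge2$,*
$$\phi(\delta)\ge\frac\beta2\,e^{-1/p-p\epsilon/4}\,I_\epsilon(\delta-6/p).\tag{14}$$
*There is a constant $C_1$, depending only on $T$, such that for $\epsilon\ge C_1\delta$,*
$$\phi(\delta-C_1\delta^2/\epsilon)\le\frac\beta2\,I_\epsilon(\delta).\tag{15}$$

We will use the elementary relations
$$\frac{3}{4(1-z)^2}-1\le\kappa(z)\le\frac1{(1-z)^2}\quad(|z|<1),\qquad 1-r\rho=1-r+\frac r2|\hat u-\hat v|^2.\tag{16}$$

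### 3.1 Oscillations and the right tail

Suppose that $|v|\le\eta$ on a set $S$, and let $\omega=\mathbb E\sup_S|\chi|$. Then, with an absolute constant $C$,
$$\mathbb P\Big(\sup_{S}\|X(v)\|>C(\eta+\omega/\sqrt N+t)\Big)\le e^{-Nt^2/\eta^2},\qquad t\ge0.\tag{17}$$
Indeed, $\|X(v)\|\le2\max_\xi|\langle\xi,X(v)\xi\rangle|$, where $\xi$ ranges over a $\frac14$-net of the unit sphere with at most $9^{2N}$ points. For each $\xi$ this quadratic form is a copy of $\sqrt{2/(\beta N)}\,\chi(v)$. Gaussian concentration and a union bound give Eq. (17).

Apply this to $S=\{u-v:u,v\in T,\ |u-v|\le\eta\}$. Given $t,K>0$, we find a finite subset of $T$ on which the maximum is within $t$ of $M_N$, except with probability $e^{-KN}$, for large $N$. The convergence $M_N\to2$ and Eq. (4) then follow from the same statements for one matrix [20, Section 2.6].

### 3.2 The equilibrium measure

**Lemma 6.** *Uniformly in $0<\delta,\epsilon\le1$, the following hold.*

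*(a) If $\int h_\delta\,d\mu\ge0$, then $\mathcal E_\epsilon(\mu)\ge c\,\mu(T)^2$.*

*(b) The first supremum in Eq. (13) is attained at a measure $\mu$ with $I_\epsilon(\delta)=\frac12\mathcal E_\epsilon(\mu)$. Its potential $U(u)=\int|u||v|\kappa(r\rho)\,\mu(dv)$ satisfies $U\ge h_\delta$ on $T$, and*
$$\int\frac{|v|\,\mu(dv)}{(1-r\rho(u,v))^2}\le C\delta\qquad\text{for every }u\ne0.\tag{18}$$

*Proof.* (a) The hypothesis gives $\int|v|\,d\mu\ge\mu(T)/2$. By compactness, choose an orthogonal projection $\Pi$ of finite rank $n_0$ with $|v-\Pi v|\le1/4$ on $T$. Regard $A=\int|v|\,\hat v\otimes\hat v\,d\mu$ as an operator on $\mathcal V$. Then
$$\mathrm{Tr}(\Pi A)=\int\frac{|\Pi v|^2}{|v|}\,d\mu\ge\int\Big(|v|-\frac14\Big)d\mu\ge\frac{\mu(T)}4 .$$
Cauchy–Schwarz gives $\mathcal E^{(2)}(\mu)=\mathrm{Tr}A^2\ge\mu(T)^2/(16n_0)$. Finally, $\mathcal E_\epsilon\ge2e^{-2}\mathcal E^{(2)}$.

(b) Since $h_\delta\le\delta$, part (a) shows that every measure with a nonnegative value in Eq. (13) has mass at most $C\delta$. A maximizer $\mu\ne0$ therefore exists by weak compactness. Adding a small atom gives $U\ge h_\delta$. Rescaling $\mu$ gives $\int(U-h_\delta)\,d\mu=0$. Hence $I_\epsilon(\delta)=\frac12\mathcal E_\epsilon(\mu)$, and $U=h_\delta$ on the support. The support does not contain $0$, because $h_\delta(0)<0=U(0)$.

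On the support, $U(u)/|u|=2-L/|u|\le\delta$. By Eq. (16), the integral in Eq. (18) is there at most $\frac43(\delta+\mu(T))\le C\delta$.

For other $u$ we use the classical nearest-point argument of potential theory. Choose $u'$ in the support with $\hat u'$ closest to $\hat u$. For $v$ in the support, $|\hat u'-\hat v|\le2|\hat u-\hat v|$, so $1-r\rho(u',v)\le4(1-r\rho(u,v))$. The integral at $u$ is thus at most $16$ times the integral at $u'$. ∎

### 3.3 Lower bound on the rate function

We use two known results. The first is Ehrhard's inequality [21]. For convex sets $E,A$ in a finite-dimensional Gaussian space and $0<\lambda<1$,
$$\Phi^{-1}\big(\mathbb P(\lambda E+(1-\lambda)A)\big)\ge\lambda\Phi^{-1}(\mathbb P(E))+(1-\lambda)\Phi^{-1}(\mathbb P(A)),\tag{19}$$
where $\Phi$ is the standard normal distribution function.

The second concerns the polynomials $\tau_n(2\cos\theta)=2\cos n\theta$, $n\ge1$. The centered traces of $\tau_n(X(\hat v))$ converge jointly, with all moments, to Gaussian variables, and
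$$\mathrm{Cov}\big(\mathrm{Tr}\,\tau_n(X(\hat u)),\mathrm{Tr}\,\tau_k(X(\hat v))\big)\to\frac2\beta\,n\rho^n\,\mathbf 1_{n=k};\tag{20}$$
see Ref. [22, Theorem 2′ and Proposition 3]. That reference assumes nonnegative correlations. By Wick's formula, each joint moment is a polynomial of bounded degree in the correlations. Its convergence on an open set of correlation matrices therefore implies convergence for all of them.

**The test function.** Let $\psi(x)=(x+2)_+^p/\binom{2p}{p+1}$, which is convex and nondecreasing. For $x\ge-2$, the binomial theorem gives
$$\psi=\text{const}+\sum_{n=1}^pc_n\tau_n,\qquad c_n=\prod_{j=2}^n\frac{p-j+1}{p+j}\le e^{-(n^2-1)/(2p)}.$$
Since $n^2/p\ge n\sqrt\epsilon-p\epsilon/4$, we have
$$c_n^2\le e^{1/p+p\epsilon/4}\,r^n.\tag{21}$$
Let $\nu$ be the semicircle law. Because $\int\tau_n'\,d\nu=\mathbf 1_{n=1}$, the measure $\psi'\,d\nu$ has mass one. Under it, $(2-x)/4$ has the Beta$(\frac32,p+\frac12)$ law. Thus
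$$\int\psi'\,d\nu=1,\qquad\int x\,\psi'\,d\nu=2-\frac6{p+2}.\tag{22}$$

**Two convex sets.** Fix a finitely supported $\mu$ on $T\setminus\{0\}$ with $\int h_{\delta-6/p}\,d\mu>0$. We work in the finite-dimensional space of the matrices indexed by the span of its support. Put
$$F(X)=\int|v|\,\mathrm{Tr}\,\psi(X(\hat v))\,\mu(dv).$$
Dropping the positive part in $\psi$ changes each trace by at most $C_pN(\|X(\hat v)\|-2)_+^p$. This tends to zero in probability, since edge fluctuations are of order $N^{-2/3}$ [5]. By Eq. (20), there are constants $a_N$ such that $F-a_N$ converges to a centered Gaussian of variance
$$\sigma^2=\frac2\beta\sum_nn\,c_n^2\,\mathcal E^{(n)}(\mu)\le\frac2\beta\,e^{1/p+p\epsilon/4}\,\mathcal E_\epsilon(\mu).\tag{23}$$
Here $\sigma>0$, because $\mathcal E^{(2)}(\mu)>0$. The sets
$$A=\{F\le a_N\},\qquad E=\{X(v)\le L\ \text{for all }v\in\operatorname{supp}\mu\}$$
are convex, and $\mathbb P(A)\to1/2$.

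Take $Y\in E$ and $X\in A$, and set $Z=(Y+NX)/(N+1)$. For $v$ in the support of $\mu$,
$$X(\hat v)\ge Z(\hat v)+\frac1N\Big(Z(\hat v)-\frac L{|v|}\Big).$$
Monotonicity and convexity of $\psi$ then give
$$a_N\ge F(X)\ge F(Z)+\Delta_N(Z),\qquad\Delta_N(Z)=\int\mathrm{tr}\big[\psi'(Z(\hat v))\,(Z(v)-L)\big]\,\mu(dv).$$
Under the Gaussian law, Eq. (22) shows that $\Delta_N$ converges in probability to a constant $\Delta\ge\int h_{\delta-6/p}\,d\mu$. With $\lambda=1/(N+1)$, it follows that
$$\mathbb P(\lambda E+(1-\lambda)A)\le\Phi(-\Delta/\sigma)+o(1).$$
Eq. (19) now yields $\Phi^{-1}(\mathbb P(E))\le-N(\Delta/\sigma+o(1))$. Since $\{M_N\le L\}\subset E$, we obtain $\phi(\delta)\ge\Delta^2/(2\sigma^2)$.

Finitely supported measures are weakly dense, and an atom at $0$ only lowers the value in Eq. (13). Inserting Eq. (23) and optimizing over $\mu$ proves Eq. (14).

### 3.4 Upper bound on the rate function

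We construct a drift that pushes every $X(u)$ below the wall. We first describe it at $N=\infty$.

**The free limit.** Let $\mathcal K=L^2[0,1]\otimes\mathcal V$, and consider the full Fock space $\bigoplus_{n\ge0}\mathcal K_{\mathbb C}^{\otimes n}$ with vacuum $\Omega$. For $f\in\mathcal K$, let $\ell_f\xi=f\otimes\xi$ and $x(f)=\ell_f+\ell_f^*$. Then $\ell_f^*\ell_g=\langle f,g\rangle$.

Let $f_1,\dots,f_k$ be orthonormal and let $P$ be a noncommutative polynomial. Voiculescu's theorem [20, Chapter 5] states that
$$\mathbb E\,\mathrm{tr}P(X_1,\dots,X_k)\to\langle\Omega,P(x(f_1),\dots,x(f_k))\Omega\rangle.$$
If $P$ is self-adjoint, the largest eigenvalue of $P(X_1,\dots,X_k)$ converges in probability to the top of the spectrum of $P(x(f_1),\dots,x(f_k))$. This strong convergence is proved in Ref. [23] for $\beta=2$ and in Ref. [24] for $\beta=1$.

The Wick powers $w_n(f)=\sum_{a+b=n}\ell_f^a(\ell_f^*)^b$ satisfy $w_{n+1}=x(f)w_n-|f|^2w_{n-1}$. They are therefore real polynomials in $x(f)$, and $w_n(f)\Omega=f^{\otimes n}$. For $|f|<1$, define the norm convergent series
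$$Q(f)=\sum_{n\ge0}(n+1)w_n(f)=(G^*)^2G+G^*G^2-G^*G,\qquad G=(1-\ell_f^*)^{-1}.\tag{24}$$
The identity follows by comparing the coefficients of $\ell_f^a(\ell_f^*)^b$. The next lemma shows that $Q(f)$ acts almost as a scalar on states near the upper edge of $x(e)$.

**Lemma 7.** *Let $|e|=1$, $|f|=s<1$ and $q=\langle e,f\rangle$. Let $\xi$ be a unit vector in Fock space, and define $\gamma\ge0$ by $\gamma^2=\langle\xi,(2-x(e))\xi\rangle$. Then*
$$\big|\langle\xi,Q(f)\xi\rangle-\kappa'(q)\big|\le\frac6{(1-q)^2}\Big[\frac\gamma{(1-s)^2}+\frac{\gamma^2}{(1-s)^3}\Big].\tag{25}$$

*Proof.* We have $2-x(e)=(1-\ell_e)^*(1-\ell_e)$, so $\gamma=\|(1-\ell_e)\xi\|$. Also $\ell_f^*-q=\ell_f^*(1-\ell_e)$ and $\|G\|\le(1-s)^{-1}$. Consequently
$$G\xi=\frac{\xi+\zeta}{1-q},\qquad\zeta=G\,\ell_f^*(1-\ell_e)\xi,\qquad\|\zeta\|\le y:=\frac\gamma{1-s}.$$
Applying $G$ once more gives $G^2\xi=(\xi+\zeta)/(1-q)^2+G\zeta/(1-q)$. Eq. (24) then yields
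$$\langle\xi,Q(f)\xi\rangle=\frac{1+q}{(1-q)^3}\|\xi+\zeta\|^2+\frac{2\,\mathrm{Re}\langle\xi+\zeta,G\zeta\rangle}{(1-q)^2}.$$
Now $\kappa'(q)=(1+q)/(1-q)^3$ and $1-q\ge1-s$. The error is therefore at most $(6y+4y^2)/[(1-s)(1-q)^2]$. ∎

**The drift.** Let $\mu$ be the measure of Lemma 6(b). Put $f_{t,v}=r\,\mathbf 1_{[0,t]}\otimes\hat v$, and define
$$x'(u)=x(\mathbf 1_{[0,1]}\otimes u)-r\int_0^1dt\int\mu(dv)\,\langle u,v\rangle\,Q(f_{t,v}).\tag{26}$$
Fix $u\ne0$. We apply Lemma 7 with $e=\mathbf 1_{[0,1]}\otimes\hat u$, $s=r\sqrt t$ and $q=rt\rho$. The main term integrates to $U(u)$, because
$$\int_0^1r\rho\,\kappa'(rt\rho)\,dt=\kappa(r\rho).$$
For the error we use $1-rt\rho\ge(1-r\rho)/2$ and
$$\int_0^1(1-r\sqrt t)^{-j}dt\le C\epsilon^{-(j-1)/2},\qquad j=2,3.$$
Together with Eq. (18), these give, for every unit vector $\xi$,
$$\langle\xi,x'(u)\xi\rangle\le2|u|-U(u)+|u|\Big[-\gamma^2+C\delta\Big(\frac\gamma{\sqrt\epsilon}+\frac{\gamma^2}\epsilon\Big)\Big].$$
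If $\epsilon\ge2C\delta$, the bracket is at most $C^2\delta^2/(2\epsilon)$ for all $\gamma$. Since $U\ge h_\delta$, for a suitable $C_1$ and $\epsilon\ge C_1\delta$ we obtain
$$x'(u)\le L+C_1\delta^2/\epsilon\qquad\text{for all }u\in T.\tag{27}$$

The cost of the drift follows from $w_n(f)\Omega=f^{\otimes n}$:
$$r^2\int_0^1dt\iint\langle u,v\rangle\,\langle Q(f_{t,u})\Omega,Q(f_{t,v})\Omega\rangle\,d\mu\,d\mu=\sum_{n\ge1}nr^{2n}\mathcal E^{(n)}(\mu)\le2I_\epsilon(\delta).\tag{28}$$

**Return to finite $N$.** Fix $\eta>0$. We approximate $\mu$ by a finitely supported measure $\mu'$ on its support, replace $t$ by $\lfloor mt\rfloor/m$, and truncate the series (24). The map $Q$ is Lipschitz in norm on $\{|f|\le r\}$, and its series converges uniformly there. We can thus arrange that Eqs. (27) and (28) remain true with an additional error $\eta$.

Write $X=m^{-1/2}\sum_{j=1}^mX^{(j)}$, where the $X^{(j)}$ are independent copies of $X$. In the truncated polynomial $Q(f_{(j-1)/m,v})$, replace $x(f_{(j-1)/m,v})$ by $r\,m^{-1/2}\sum_{i<j}X^{(i)}(\hat v)$. Call the resulting matrix $Q_{j,v}$, and set
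$$Y^{(j)}(u)=X^{(j)}(u)-\frac r{\sqrt m}\int\langle u,v\rangle\,Q_{j,v}\,\mu'(dv),\qquad Y=\frac1{\sqrt m}\sum_jY^{(j)}.$$
This transformation changes finitely many Gaussian coordinates. The shift of $X^{(j)}$ depends only on the earlier copies, so the map is triangular with Jacobian one. The relative entropy of $(Y^{(j)})$ with respect to $(X^{(j)})$ is therefore
$$\mathcal S_N=\frac{\beta N^2}4\,\frac{r^2}m\sum_j\iint\langle u,v\rangle\,\mathbb E\,\mathrm{tr}(Q_{j,u}Q_{j,v})\,d\mu'd\mu'\le\frac{\beta N^2}4\big(2I_\epsilon(\delta)+\eta+o(1)\big).$$

Let $L'=L+C_1\delta^2/\epsilon+3\eta$. For each $u\in T$, strong convergence and Eq. (27) show that $Y(u)\le L'-\eta$ with probability tending to one. The difference $Y(u)-X(u)$ is linear in $u$, with coefficients whose norms converge. A finite net and Eq. (17) therefore show that $Y(u)\le L'$ for all $u\in T$ simultaneously, with probability $\pi_N\to1$.

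The entropy inequality gives
$$\pi_N\ln\frac1{\mathbb P(M_N\le L')}\le\mathcal S_N+\ln2.$$
Let $N\to\infty$ and then $\eta\to0$, using the continuity of $\phi$. This proves Eq. (15) and completes the proof of Proposition 5.

## 4 Analysis of the critical point

### 4.1 The capacity law: proof of Theorem 2

On $T_{2\delta}$ we have $|v-\hat v|\le\delta$. If $\epsilon\asymp\delta$, Eq. (16) therefore gives
$$1-r\rho(u,v)\asymp\sqrt\delta+|u-v|^2\qquad(u,v\in T_{2\delta}).\tag{29}$$

For the lower bound, take $\epsilon=\delta$ and $p=\lceil24/\delta\rceil$ in Eq. (14). Then $h_{\delta-6/p}\ge\delta/4$ on $T_{\delta/2}$. By Eqs. (16) and (29), the minimizer in Eq. (5) for this set has energy at most $C/\mathrm{Cap}_\delta(T_{\delta/2})$. Inserting it into Eq. (13) gives the first inequality in Eq. (6).

For the upper bound, apply Eq. (15) at $2\delta$ with $\epsilon=4C_1\delta$. This gives $\phi(\delta)\le\frac\beta2I_\epsilon(2\delta)$. Let $\mu$ satisfy $\int h_{2\delta}\,d\mu>0$. Lemma 6(a) and Eqs. (16) and (29) give
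$$C\,\mathcal E_\epsilon(\mu)\ge\mathcal E_\epsilon(\mu)+\mu(T)^2\ge\frac34\iint\frac{|u||v|\,d\mu\,d\mu}{(1-r\rho)^2}\ge\frac{c\,\mu(T_{2\delta})^2}{\mathrm{Cap}_\delta(T_{2\delta})}.$$
Since $\int h_{2\delta}\,d\mu\le2\delta\,\mu(T_{2\delta})$, Eq. (13) gives the second inequality in Eq. (6).

Finally, $\delta\le\mathrm{Cap}_\delta(S)\le25$ for $\delta\le 1$ and every nonempty compact $S\subset T$. ∎

### 4.2 Third and second order: proof of Theorem 3

(i) Suppose that the covering condition holds. Every probability measure on $T_{2\delta}$ gives mass at least $1/K$ to one of the balls. Hence $\mathrm{Cap}_\delta(T_{2\delta})\le C\delta$, and the order is three.

Conversely, if $\phi(\delta)\le C\delta^3$, then Theorem 2 gives $\mathrm{Cap}_{2\delta}(T_\delta)\le C'\delta$ for small $\delta$. Suppose that $T_\delta$ contains $K$ points at mutual distances larger than $K\delta^{1/4}$. Their uniform measure gives
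$$\frac1{\mathrm{Cap}_{2\delta}(T_\delta)}\le\frac1{2K\delta}+\frac1{K^4\delta},$$
which is impossible for large $K$. A maximal separated set thus has fewer than $K$ points, and it provides the covering.

(ii) Let $\mathcal W_\epsilon=\min_{\mathcal P(T_0)}\mathcal E_\epsilon$, which is at least $c$ by Lemma 6(a). As $\epsilon\downarrow0$, $\mathcal E_\epsilon$ increases, by Eq. (12). Its limit is the energy in Eq. (7), by monotone convergence where $\rho\ge0$ and bounded convergence where $\rho<0$. When continuous functions increase on a compact space, their minima converge to the minimum of the limit. Hence $\mathcal W_\epsilon\uparrow\mathcal W$.

For $\delta>0$ we have $I_\epsilon(\delta)\ge\delta^2/(2\mathcal W)$. Taking $\epsilon=p^{-2}$ and $p\to\infty$ in Eq. (14) gives
$$\phi(\delta)\ge\frac{\beta\delta^2}{4\mathcal W},\qquad0<\delta\le1.$$

For the reverse bound, fix $\epsilon$. A probability measure with $\int h_\delta\,d\mu>0$ satisfies $\int(1-|v|)\,d\mu<\delta/2$. As $\delta\to0$, every weak limit of such measures is supported on $T_0$. Since $\mathcal E_\epsilon$ is continuous and $h_\delta\le\delta$,
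$$\limsup_{\delta\downarrow0}\frac{I_\epsilon(\delta)}{\delta^2}\le\frac1{2\mathcal W_\epsilon}.$$
Eq. (15) then gives $\limsup\phi(\delta)/\delta^2\le\beta/(4\mathcal W_\epsilon)$. Letting $\epsilon\to0$ proves Eq. (8). ∎

## 5 Analysis of models A, B and C

This section proves Theorem 4. The three models satisfy the standing assumption, because a Gaussian process with Hölder continuous increments in $L^2$ is bounded on compact boxes. In model A one also sums over unit intervals, using the decay of $1/\cosh s$.

### 5.1 The exponents

Let $S$ be regular in the sense of Eq. (11). Integration by parts gives, uniformly in $u\in S$,
$$\int\frac{m(dv)}{(\sqrt\delta+|u-v|^2)^2}\asymp\Theta:=R^{-D}\int_0^R\frac{z^{D-1}\,dz}{\delta+z^4}.$$
The mutual energy of $m$ and any $\mu\in\mathcal P(S)$ is thus of order $\Theta$. The kernel in Eq. (5) is positive semidefinite, being a mixture of the kernels $e^{-t|u-v|^2}$. By Cauchy–Schwarz, every $\mu\in\mathcal P(S)$ has energy at least $c\Theta$, so $\mathrm{Cap}_\delta(S)\asymp1/\Theta$.

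This gives $\mathrm{Cap}_\delta(S)\asymp\delta$ for $R\le2\delta^{1/4}$. For larger $R$,
$$\mathrm{Cap}_\delta(S)\asymp\begin{cases}R^D\delta^{1-D/4},&D<4,\\ R^4/\ln(R^4/\delta),&D=4,\\ R^4,&D>4.\end{cases}\tag{30}$$

For constant variance, and in particular in models B and C, we have $T_\delta=T$ and $R\asymp1$. In model A, $T_\delta$ corresponds to an interval of $s$ of length $\asymp\sqrt\delta$, on which the canonical distance is $\asymp|s-s'|^H$. It is regular, uniformly in $\delta$, with $D=1/H$ and $R=\delta^{H/2}$. Theorem 2 and Eq. (30) now give Table 1 and the last statement of Theorem 4.

### 5.2 The amplitudes in model C

The uniform measure $m$ on the sphere has constant potential. By positive semidefiniteness it minimizes every $\mathcal E_\epsilon$. Under $m\otimes m$, the variable $(1-\rho)/2$ has the Beta$(\frac{d-1}2,\frac{d-1}2)$ law. For $d\ge6$,
$$\mathcal W=\mathbb E(1-\rho)^{-2}-\mathbb E(1-\rho)^{-1}=\frac{d-2}{d-5}-\frac{d-2}{d-3}.$$
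Eq. (8) then gives the second formula in Eq. (10).

For $d=5$ we need sharper choices in Proposition 5. Let $\Lambda=\ln(1/\delta)$. In Eq. (14), take $p=\lceil\Lambda/\delta\rceil$ and $\epsilon_-=\delta/\Lambda^2$. Apply Eq. (15) at $\delta_+=\delta(1+\Lambda^{-1/2})$ with $\epsilon_+=\delta\Lambda$. For any $T$, and with $\delta_-=\delta-6/p$, this gives
$$(1-o(1))\,\frac\beta2\,I_{\epsilon_-}(\delta_-)\le\phi(\delta)\le\frac\beta2\,I_{\epsilon_+}(\delta_+),\qquad\delta_\pm\sim\delta.\tag{31}$$
For the sphere in $\mathbb R^5$ we have $I_\epsilon(\delta)=\delta^2/(2\mathcal E_\epsilon(m))$, where
$$\mathcal E_\epsilon(m)=\frac34\int_{-1}^1(1-\rho^2)\,\kappa(r\rho)\,d\rho=\frac34\ln\frac1\epsilon+O(1).$$
Since $\ln(1/\epsilon_\pm)\sim\Lambda$, the first formula in Eq. (10) follows.

### 5.3 The amplitude in model A

Let $a=4H<1$. The kernel of $\mathcal E_\epsilon$ is nonnegative in this model, so we may discard any mass on $\{h_\delta<0\}$. For small $\delta$, put $s=\sqrt\delta\,x$ and restrict to $|x|\le2$. Uniformly as $\delta,\epsilon\to0$,
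$$h_\delta=\delta\,(1-x^2+o(1)),\qquad|u||v|\kappa(r\rho)=\frac{(1+o(1))\,\delta^{-2H}}{(\eta+|x-x'|^{2H})^2},\qquad\eta=\frac{\sqrt\epsilon}{\delta^H}.$$
For both choices in Eq. (31), $\eta\to0$. The rescaled energies of probability measures are bounded away from zero and increase as $\eta\downarrow0$. The compactness argument of Section 4.2, applied to the ratios in Eq. (13), gives
$$\phi(\delta)\sim\frac\beta2\,J\,\delta^{2+2H},\qquad J=\sup_{\mu\in\mathcal P([-2,2])}\frac{\big(\int(1-x^2)\,d\mu\big)_+^2}{2\iint|x-x'|^{-a}\,d\mu\,d\mu}.\tag{32}$$

The optimizer has the known profile of a harmonically confined Riesz gas [25]. We use the classical identity
$$\int_{-1}^1\frac{(1-y^2)^{(1+a)/2}}{|x-y|^a}\,dy=K_a\,(1-ax^2),\qquad K_a=\Gamma\Big(\frac{1-a}2\Big)\Gamma\Big(\frac{3+a}2\Big),\quad|x|\le1.$$
It shows that $\mu_*(dx)=(aK_a)^{-1}(a-x^2)_+^{(1+a)/2}dx$ has potential $1-x^2$ on its support. The potential is $C^1$ on $\mathbb R$, since the derivative of the density has singularities of order $(1-a)/2$ and $(1-a)/2+a<1$. It is convex on each side of the support, so it is at least $1-x^2$ everywhere.

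By Cauchy–Schwarz for the Riesz energy, the normalized measure $\mu_*$ is optimal in Eq. (32). Therefore
$$J=\frac12\int(1-x^2)\,d\mu_*=\frac{\sqrt\pi\,a^{a/2}}{\Gamma(\frac{1-a}2)\,\Gamma(3+\frac a2)},$$
which gives Eq. (9). ∎

## 6 Conclusion

We have related the left tail of the maximal height of a Gaussian matrix process to a capacity of its index set. The third-order transition of vicious walkers persists exactly when the wall is felt in a bounded number of cells of size $\delta^{1/4}$. Every order between two and three occurs, already in model A. For regular index sets and constant variance, four is an upper critical dimension. Above it the transition is of second order, and the equilibrium problem (7) gives its amplitude.

Several questions are not settled here. For $D<4$ we obtain the exponent but not the amplitude. We have not treated deviations $\delta$ that shrink with $N$, which would be needed to extend the matching analysis of Ref. [2] to these models. Finally, both bounds use Gaussian entries, and we do not know whether the same capacity governs other Wigner matrices.

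## Appendix A: Existence of the rate function

Fix $L>0$; constants may now depend on $L$. For $S\subset T$, put
$$E_S(L)=\{X(v)\le L\ \text{for all }v\in S\},\qquad\phi_N^S(L)=-N^{-2}\ln\mathbb P(E_S(L)).$$

### A.1 Reduction to a finite index set

Choose a finite-rank projection $\Pi$ such that $|v-\Pi v|$ is uniformly small on $T$. By Eq. (17), $\sup_T\|X(v-\Pi v)\|\le L/2$ with probability tending to one. The independent process $X(\Pi v)$ involves finitely many matrices. By rescaling them, it has norm at most $L/2$ on $T$ with probability at least $e^{-CN^2}$. Hence $\phi_N^S(L)\le C$ for large $N$, uniformly in $S$.

By Prékopa's theorem, $\phi_N^S$ is convex in $L$. It is therefore locally Lipschitz on $(0,\infty)$, uniformly in $S$ and in large $N$.

Let $A$ be a convex event that depends on finitely many matrices, is invariant under simultaneous conjugation, and has probability at least $e^{-CN^2}$. By invariance, the conditional mean is $\bar X(v)=\langle v,b\rangle\,\mathrm{Id}$ for some $b\in\mathcal V$. For a unit vector $v$, $\mathrm{tr}X(v)$ is Gaussian with variance $2/(\beta N^2)$, which gives $|b|\le C$.

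Hargé's inequality [26] states that $\mathbb E[\Psi(X-\bar X)\mid A]\le\mathbb E\Psi(X)$ for every convex function $\Psi$. Combined with Eq. (17), it gives
$$\mathbb E\Big[\sup_{S'}\|X(v)\|\ \Big|\ A\Big]\le C\sup_{S'}|v|+o(1)\tag{33}$$
for every fixed set $S'$ with $\mathbb E\sup_{S'}|\chi|<\infty$.

Let $S$ be a finite $\eta$-net of $T$. Apply Eq. (33) with $A=E_S(L)$ to the differences of points of $T$ at distance at most $\eta$. Markov's inequality gives
$$\phi_N^T(L+C\eta)-o(1)\le\phi_N^S(L)\le\phi_N^T(L),$$
with $C$ independent of the net. It thus suffices to prove convergence for finite $S$.

### A.2 A soft wall

Fix a finite set $S$, on which constants may now depend. Let $\mathbf X$ be the tuple of matrices indexed by an orthonormal basis of its span, and let $\|\cdot\|_2$ be the Hilbert–Schmidt norm defined by $\mathrm{tr}$. Put
$$V=\sum_{v\in S}\mathrm{tr}(X(v)-L)_+^2,\qquad g_N(\lambda)=-N^{-2}\ln\mathbb E\,e^{-\lambda N^2V}.$$
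We show that $g_N(\lambda)$ converges, by the Langevin method for convex matrix models [27].

The derivative $g_N'(\lambda)$ is the mean of $V$ under the stationary law of
$$d\mathbf X=-\big(\mathbf X+\tfrac{2\lambda}\beta\nabla V\big)dt+\sqrt2\,d\mathbf B.$$
Here $\mathbf B$ is a Brownian motion whose law at time one is the original law of $\mathbf X$. In the norm $\|\cdot\|_2$, the gradient $\nabla V$ is monotone, vanishes at zero, and is Lipschitz uniformly in $N$. Two solutions with the same noise therefore approach each other at rate $e^{-t}$. Consequently, a fixed number of Euler steps from zero approximates the stationary law in mean square, to any prescribed accuracy, uniformly in $N$.

Each Euler iterate is obtained from finitely many independent Gaussian matrices by affine operations and positive parts. Polynomial approximation on bounded intervals, Eq. (17) and Voiculescu's theorem show that the mean of $V$ at this iterate converges. Since $\sqrt V$ is Lipschitz, $g_N'(\lambda)$ converges. As $0\le g_N'(\lambda)\le g_N'(0)\le C$, the function $g_N(\lambda)$ converges too.

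### A.3 From the soft wall to the hard wall

Fix a small $\eta>0$, and let $A=\{V\le\eta^4\}$. This event is convex and contains $E_S(L)$. By Eq. (33), the matrices in $\mathbf X$ have norm at most $C$ on at least half of $A$, measured by probability.

Set $P=L^{-1}\sum_{v\in S}(X(v)-L)_+$. Then $X(v)\le L(1+P)$ for $v\in S$, so
$$(1+P)^{-1/2}\,\mathbf X\,(1+P)^{-1/2}\in E_S(L).$$
On that half of $A$, this tuple is within distance $C\|P\|_2\le C\eta^2$ of $\mathbf X$.

In standard Gaussian coordinates, this distance is $R\le CN\eta^2$. The dual Sudakov inequality [28, Section 3.3] covers a Euclidean ball of radius $R$ by $\exp[C(R\,\mathbb E\|\mathbf X\|_*/\eta)^2]$ balls of radius $\eta$ in any norm $\|\cdot\|_*$, with centers in the Euclidean ball. We use the norm $\max_S\|X(v)\|$. Half of $A$ is then covered by $e^{C\eta^2N^2}$ translates of $E_S(L+\eta)$, by vectors of length at most $R$.

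By Hölder's inequality, each translate has probability at most $\mathbb P(E_S(L+\eta))^{1-\eta}e^{R^2/(2\eta)}$. Therefore
$$\mathbb P(A)\le2e^{C\eta N^2}\,\mathbb P(E_S(L+\eta)).$$
Since $\mathbb P(E_S(L))\le e^{-N^2g_N(\lambda)}\le\mathbb P(A)+e^{-\lambda\eta^4N^2}$, for sufficiently large $\lambda$ we obtain
$$\phi_N^S(L+\eta)-C\eta-o(1)\le g_N(\lambda)\le\phi_N^S(L).$$
The uniform Lipschitz bound and the convergence of $g_N$ show that $\phi_N^S(L)$ converges, because $\eta$ is arbitrary.

This proves Eq. (3). Convexity and monotonicity pass to the limit. Finally, $\phi$ vanishes for $\delta<0$ because $M_N\to2$, and at $\delta=0$ by continuity. ∎
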